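# High-Lying Minima Under the ANC (Polyak) Update: Escape with One Weight at Small Learning Rates, Generic Trapping with Two or More

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive speed rule of the Adaptive Neural Control (ANC) architecture is Polyak's step size, with a target error level and a learning rate constant α. Hyland conjectured that this deterministic rule cannot be held by a local minimum above the target. We show that the answer depends on the number of weights. With one weight, a coercive C³ error function having finitely many critical points, all nondegenerate, and an attainable target, a random start succeeds with probability tending to one as α → 0. With two or more weights the conjecture fails generically. For every α in (0,2), a generic quadratic well above the target contains infinitely many attracting cycles. Every high-lying minimum of a C² function whose Hessian lies in a certain open dense set traps an open set of starts for all small α. For a generic quadratic well with two weights, the trapped area stays bounded away from zero as α → 0.

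## 1. Introduction

In the ANC architecture [1], the gradient is scaled by the excess of the error J over a target level J\*, divided by the squared norm of the gradient. This is the step size of Polyak [2]. Near a local minimum with J > J\* the denominator vanishes and the numerator does not, so the weights are thrown far away. On the evidence of one-weight examples, Section 4 of [1] conjectures that such minima are left in finite time and that the target is eventually reached. A suitable prior choice of α would then make plain backpropagation a global optimizer.

We first review related work. Griewank [3] used a target level to reject high minima in a second-order differential equation. For the Polyak step with too low a target, Orabona and D'Orazio [4] proved that the minimizer is an unstable fixed point, and exhibited a cycle for a particular function. With the exact target, He et al. [5] showed that a worst-case orbit is unstable when α < 2. Pronzato, Wynn and Zhigljavsky [6] described period doubling and chaos in the closely related dynamics of relaxed steepest descent. Li, Jiang and Hong [7] certified an attracting cycle for the normalized Barzilai–Borwein iteration. With one weight the ANC rule is a damped Newton method. Its undamped real dynamics are chaotic [8], and Sumi [9] proved global convergence for complex polynomials when the damping is random and complex. These results do not decide whether a high-lying minimum can hold the deterministic rule on a set of positive measure.

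Our proofs rest on the observation that a quadratic well contains a copy of Boole's transformation [10], or a damped version of it, on each principal axis. With one weight this expanding map forces escape. With more weights the dynamics transverse to an axis produce homoclinic tangencies, and hence attracting cycles. That last implication is Newhouse's mechanism [11,12], and our continuation argument for it follows an idea of Yorke and Alligood [13]. The main work is to show that the tangencies occur for a dense set of Hessians, and that a definite fraction of runs find the resulting cycles.

Section 2 describes the update. Sections 3 and 4 treat one weight and several weights.

## 2. Description of the Update and Its Local Model

As in Section 4 of [1], J is a fixed function of the weight vector W ∈ ℝ^d. The update is

$$W(n+1)=W(n)-\alpha\,\frac{(J-J^*)_+}{\|\nabla J\|^2}\,\nabla J, \tag{1}$$

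with a zero step when J ≤ J\*. A run *succeeds* if it is defined for all n and limsup J(W(n)) ≤ J\*. A critical point is *high* if J > J\* there. An *attracting cycle* is a periodic orbit whose multipliers all have modulus less than one. It attracts an open set and persists under C¹-small perturbations.

Consider a quadratic well

$$J=J^*+\Delta+\tfrac12 (W-W_0)^TH(W-W_0),\qquad \Delta>0,\quad H\succ0. \tag{2}$$

Put $z=H^{1/2}(W-W_0)/\sqrt{\alpha\Delta}$ and γ = α/2. Then (1) becomes

$$T(z)=z-\eta(z)Hz,\qquad \eta(z)=\frac{1+\gamma\|z\|^2}{z^THz}. \tag{3}$$

We also allow γ = 0, which is the limit of small learning rates. The map is unchanged when H is multiplied by a scalar. On each principal axis it reduces to

$$B(x)=(1-\gamma)x-1/x. \tag{4}$$

For γ < 1, B maps each open half-line increasingly onto ℝ. Denote the inverse branches by ψ₊ and ψ₋, and set $e_k=\psi_+^k(0)$. The $e_k$ increase to infinity.

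**Lemma 1.** Let 0 ≤ γ < 1. Then B strictly expands the metric |dx|/(1+γx²). Every open interval contains a subinterval that some iterate of B maps diffeomorphically onto ℝ.

*Proof:* The derivative in this metric is

$$\frac{1-\gamma+x^{-2}}{(1-\gamma)^2+\gamma x^{-2}}>1.$$

Suppose no image of an interval contains 0. If γ > 0, the expansion is uniform and ℝ has finite length, which is a contradiction. If γ = 0, the images also avoid ±1. They then lie in (−1,1) infinitely often and double in length each time, again a contradiction. So some image contains 0. The next image contains a half-line $(e_k,\infty)$, which $B^{k+1}$ maps onto ℝ. □

## 3. Convergence with One Weight

**Theorem 1.** Let J ∈ C³(ℝ) tend to +∞ at ±∞ and have finitely many critical points, all nondegenerate. Let J\* ≥ min J, and let W(0) have a fixed probability density. Then the probability that (1) succeeds tends to one as α → 0.

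*Proof:* Appendix A.

Nothing is assumed about the depths of the wells or the heights of the barriers, and only the start is random. The hypotheses hold for the example J = W²/2 + sin²πW, J\* = 0 of [1]. The theorem does not cover the particular value α = 1 simulated there.

## 4. Stability of High-Lying Minima with Several Weights

For 2 < α < 4 and a simple largest eigenvalue, (3) has an elementary attracting two-cycle on the corresponding axis. The interesting range is α < 2, where every cycle on an axis is unstable by Lemma 1.

**Theorem 2.** Let d ≥ 2, 0 ≤ γ < 1 and p ≥ 1. The positive definite matrices H for which (3) has an attracting cycle of least period at least p form an open dense set. Consequently, for a residual set of H there are infinitely many attracting cycles.

*Proof:* Appendix B.

Let $\mathcal G_\gamma$ be the open dense set obtained for p = 1.

**Corollary.** Let d ≥ 2. Let J be C² near a local minimum W₀ with Hessian H ≻ 0, and let Δ = J(W₀) − J\* > 0. Then (1) has an attracting cycle within $O(\sqrt{\alpha\Delta})$ of W₀ in each of the following cases:

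(a) H ∈ $\mathcal G_0$, J\* is fixed, and α is sufficiently small;

(b) α ∈ (0,2) is fixed, H ∈ $\mathcal G_{\alpha/2}$, and Δ is sufficiently small.

*Proof:* In the variable z, the map (1) converges to (3) in C¹ on compact sets not containing 0. The limit has γ = 0 in case (a) and γ = α/2 in case (b). The attracting cycle persists. □

Thus, generically, every high minimum holds an open set of runs forever once α is small. Since the cycles shrink with α, one might still hope that Theorem 1 extends to several weights. It does not.

**Theorem 3.** Let d = 2. For a residual set of positive definite H the following holds. Suppose J is given by (2) on a neighborhood 𝒪 of W₀. Then there is c > 0 such that, for all sufficiently small α, the starts whose runs remain in 𝒪 and converge to an attracting cycle have area at least c.

*Proof:* Appendix C.

The reason is an exact cancellation. As α → 0, the logarithm of the distance to the slow axis performs a walk with mean zero. A run that arrives very close to that axis therefore wanders away from it and can be captured.

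## 5. Conclusion

The conjecture of [1] holds for one weight in the limit of small learning rates, under the hypotheses of Theorem 1. With two or more weights it fails for generic quadratic wells at every α ∈ (0,2), and at generic high minima for all small α. For generic planar quadratic wells, reducing α does not remove the failure even in probability. We have not extended Theorem 3 to nonquadratic wells or to d > 2, and we do not know whether almost every run in such a well is eventually captured.

## References

1. D.C. Hyland, "Connectionist algorithms for identification and control: System structure and convergence analysis," AIAA Paper 97-0686, 1997.
2. B.T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.* 9, 14–29, 1969.
3. A.O. Griewank, "Generalized descent for global optimization," *J. Optim. Theory Appl.* 34, 11–39, 1981.
4. F. Orabona and R. D'Orazio, "New perspectives on the Polyak stepsize: Surrogate functions and negative results," arXiv:2505.20219, 2025.
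5. C. He, W. Gao, B. Jiang, M. Udell and S. Zhang, "New results on the Polyak stepsize: Tight convergence analysis and universal function classes," arXiv:2512.06231, 2025.
6. L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.
7. D. Li, X. Jiang and M. Hong, "Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension n ≥ 4," arXiv:2607.21579, 2026.
8. D.G. Saari and J.B. Urenko, "Newton's method, circle maps, and chaotic motion," *Amer. Math. Monthly* 91, 3–17, 1984.
9. H. Sumi, "Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods," *Comm. Math. Phys.* 384, 2021.
10. R.L. Adler and B. Weiss, "The ergodic infinite measure preserving transformation of Boole," *Israel J. Math.* 16, 263–278, 1973.
11. S.E. Newhouse, "Diffeomorphisms with infinitely many sinks," *Topology* 13, 9–18, 1974.
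12. J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*, Cambridge University Press, 1993.
13. J.A. Yorke and K.T. Alligood, "Cascades of period-doubling bifurcations: A prerequisite for horseshoes," *Bull. Amer. Math. Soc.* 9, 319–322, 1983.
14. V.I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, Springer, 1983.
15. F. Takens, "Partially hyperbolic fixed points," *Topology* 10, 133–147, 1971.
16. J. Aaronson, *An Introduction to Infinite Ergodic Theory*, AMS, 1997, Chapter 4.
17. P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968, Section 21.

## Appendix A

### Proof of Theorem 1

Put h = (J−J\*)₊/J′, 𝒯 = id − αh and ε = √α. Fix a small δ > 0, and take α small in terms of δ. The constants c, C and those implicit in ≍ do not depend on α or δ. Let 𝒩 consist of the points within δ of a high maximum, together with those having |W| > 1/δ.

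Away from high critical points, h is locally Lipschitz. On compact sets avoiding them, 𝒯 is therefore increasing, moves points downhill and fixes the zeros of h. So a point outside 𝒩 succeeds if its slope descends to a minimum that is not high. Call such points *safe*.

Let m be a high minimum and t = W − m. On a fixed interval 0 < |t| ≤ t₀,

$$th\asymp1,\qquad -h'\asymp t^{-2},\qquad |h''|\le C|t|^{-3}. \tag{A.1}$$

In particular 𝒯′ > 1 there. On each side of m there is one point of this interval that 𝒯 sends to m, at distance ≍ ε. Let $Y_m^\pm$ be the open intervals between m and these two points. Each is mapped onto the half-line on the opposite side of m, with 𝒯′ ≥ 3/2.

Pull back $D_0=Y_m^\pm$ up its slope. This gives adjacent intervals $D_k$ with $\mathcal TD_k=D_{k-1}$. Keep those disjoint from 𝒩. They satisfy $|D_k|\le C\epsilon$.

Call a point *lost* if it is neither safe nor in a kept interval. Apart from finitely many points, lost points lie within 2δ of a high maximum or have |W| > 1/(2δ).

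Define F on the intervals $Y_m^\pm$ by applying 𝒯 once and then, if the image lies in a kept $D_k$, applying $\mathcal T^k$. Each branch of F maps an interval onto some $Y_{m'}^\pm$. By (A.1),

$$\sum_{k\ge1}|D_k|\sup_{D_k}\frac{|\mathcal T''|}{\mathcal T'}\le C\int_{c\epsilon}^{t_0}\frac{\alpha\,dt}{t^3}+O_\delta(\alpha)\le C,\qquad \frac{|\mathcal T''|}{(\mathcal T')^2}\le \frac C\epsilon\ \text{ on }Y_m^\pm .$$

The first bound gives bounded distortion of $\mathcal T^k$ on $D_k$. Together the two bounds give, on each branch,

$$|\log F'(x)-\log F'(x')|\le C|Fx-Fx'|/\epsilon. \tag{A.2}$$

Also F′ ≥ 3/2. This is immediate if $D_k$ lies within t₀ of m. Otherwise the first step has derivative at least c/α, and $(\mathcal T^k)'\ge c|D_0|/|D_k|\ge c$.

Summing (A.2) along orbits, all branches of all iterates of F have uniformly bounded distortion. Hence, for a uniform start in a kept interval and given any sequence of branches, the position is distributed on the current $Y_m^\pm$ with density comparable to the uniform one.

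Let E be a set on the opposite side of m, at distance at least a fixed constant from m. By (A.1), the fraction of $Y_m^\pm$ that 𝒯 sends into E is

$$\asymp\epsilon\int_E|W-m|^{-2}\,dW .$$

The fraction lost is therefore at most Cδε. For at least one of $Y_m^\pm$, a fraction at least cε lands in a fixed safe interval around a global minimizer. Moreover, 𝒯 sends a fraction at least c of each of $Y_m^\pm$ into the other.

So, given any history, the next two steps of F reach a safe point with probability at least cε and a lost point with probability at most Cδε. Almost surely one of these events eventually occurs, and a loss comes first with probability at most Cδ.

The failing starts in [−R,R] thus have measure at most $C_R\delta$ for small α. Since δ and R are arbitrary, the theorem follows. □

## Appendix B

### Proof of Theorem 2

Only density needs proof. Take H = diag(1, r, r₃, …, r_d), where 1 is the largest eigenvalue if γ > 0 and the smallest if γ = 0. Fix open intervals I, I₃, …, I_d, contained in (0,1) in the first case and in (1,∞) in the second. We seek r ∈ I and r_i ∈ I_i giving a long attracting cycle. We shrink I whenever convenient.

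Until Step 7 we work in the invariant plane, where

$$T(x,y)=\big((1-\eta)x,\ (1-r\eta)y\big),\qquad \eta=\frac{1+\gamma(x^2+y^2)}{x^2+ry^2}. \tag{B.1}$$

Write T₁ for the first component, v = y² and a = 1 − rη. On the x-axis, DT = diag(B′, a), and a vanishes only at $\pm x_r$, where $x_r=(1/r-\gamma)^{-1/2}$.

T commutes with the coordinate reflections. We may therefore compose iterates with reflections: an attracting fixed point of such a composite gives an attracting cycle of T.

**Step 1. A source on the axis.** For a periodic point of B, let Λ > 1 and A(r) ≥ 0 be the products of B′ and of a over twice its period. Fix $\bar r\in I$ such that $x_{\bar r}$ is not eventually periodic.

Some periodic point q₀ has $A(\bar r)>1$. If γ = 0, take the two-cycle ±1/√2, on which a = 1 − 2r.

If γ > 0, take the fixed point q₀ ∈ (−e₁,0) of $\psi_-\psi_+^n$. It tends to 0 as n → ∞. The product of 1 − η over a cycle is 1, so we may replace each factor a by (1−rη)/(1−η). This factor tends to r at q₀. Its modulus tends to infinity at ψ₊(q₀). It exceeds 1 at the remaining points, where η < 1. So a large n works.

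Let χ₀ be the inverse branch, over one period, that fixes q₀. By Lemma 1 there is an inverse branch χ of an iterate of B, with bounded range, whose orbits visit each of the sets $\{x_s:s\in I\}$ and $\{x_s:s\in I_i\}$. Let q be the fixed point of $\chi\chi_0^n$.

As n → ∞, all but boundedly many blocks of the orbit of q lie close to the orbit of q₀. The remaining factors converge to values of a at preimages of q₀, and these values are nonzero. Hence $A(\bar r)>1$ for q when n is large.

The polynomial A belonging to q also has a zero in I. We can therefore shrink I so that on it

$$1<A<\Lambda,\qquad A'\ne0,\qquad \Lambda\notin\{A^2,A^3,\dots\}. \tag{B.2}$$

Poincaré's theorem [14] states that a nonresonant analytic source has a unique analytic linearizing chart tangent to the identity, depending analytically on parameters. We obtain a box-shaped chart (ξ,ζ) at (q,0) in which the return map is L = diag(Λ, A). By uniqueness the chart commutes with y ↦ −y, and its restriction to the axis does not depend on r.

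**Step 2. The source at infinity, for γ > 0.** In the coordinates u = 1/x, w = y/x, the map is

$$(u,w)\mapsto\Big(\frac{u}{1-\eta},\ \frac{(1-r\eta)w}{1-\eta}\Big),\qquad \eta=\frac{\gamma(1+w^2)+u^2}{1+rw^2}.$$

The origin is a source with multipliers $\Lambda_\infty=1/(1-\gamma)$ and $A_\infty=(1-r\gamma)/(1-\gamma)$. Along backward orbits, the limits $\tilde u=\lim\Lambda_\infty^nu_{-n}$ and $\tilde w=\lim A_\infty^nw_{-n}$ are convergent products. They linearize the map, and $\tilde u/u$ and $\tilde w/w$ are nonvanishing analytic functions of (u², w², r).

Using the branch ψ₊, extend these coordinates to a neighborhood of the half-axis $x>B(x_r)$. This half-axis contains $x_r$.

Write the level curve of $\tilde u$ through (x,0) as x + κ(x)v + O(v²). Then κ(x) = O(1/x) at infinity. Invariance of the family of level curves gives

$$\kappa(Bx)=\frac{B'(x)\kappa(x)+b(x)}{a(x)^2},\qquad b=\partial_vT_1=\frac{r\eta-\gamma}{x}.$$

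Hence, with $x_n=\psi_+^n(x)$,

$$\kappa(x)=\sum_{n\ge1}\frac{b(x_n)}{B'(x_n)}\prod_{j=1}^n\frac{B'(x_j)}{a(x_j)^2}.$$

The terms and the remainders are $O(A_\infty^{-2n})$, uniformly near r = 0, x = 0. At r = 0 all terms are negative. So $\kappa(x_r)$ has a negative limit as r → 0.

The level curve of T₁ through $(x_r,0)$ has coefficient −b/B′, which tends to 0 as r → 0. Both coefficients are analytic in r ∈ (0,1). We may therefore shrink I so that

$$\kappa(x_r)\ne-b(x_r)/B'(x_r)\quad\text{on } I. \tag{B.3}$$

**Step 3. A dissipative saddle.** By Lemma 1, choose r₀ ∈ I such that $x_{r_0}$ is a preimage of q. Also choose a point (ξ₀,0) of the chart that is a preimage of $x_{r_0}$. Since A(r₀) ≠ 0, the point $x_{r_0}$ is not periodic. Consequently neither connecting orbit meets $\pm x_{r_0}$ at an intermediate time.

Use (a,y) as coordinates near $(x_{r_0},0)$. Let G be the transition from there to the center of the chart, and E the transition from (ξ₀,0) back. Then

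$$G=(g_1,\ a\,y\,g_2),\qquad E^{-1}=(f_1,\ y\,f_2),$$

where $g_i,f_i$ are analytic in (a,v,r), with g₂f₂ ≠ 0 and $\partial_af_1>0$.

The linear part of g₁ is a positive multiple of that of T₁. On a = 0 we have T₁ = (1−1/r)x and x² = r(1−(1−γ)v)/(1−rγ), and at v = 0 this gives $T_1=B(x_r)$. Therefore

$$g_1=c_1\big(a+c_2v+c_3(r-r_0)\big)+\text{higher-order terms},\qquad c_1,c_3>0,\quad c_2\ne0.$$

For large N let $R=EL^NG$, $\delta=A(r_0)^{-N}$ and $\ell=\Lambda^{-N}\ll\delta$. Put ω = sign(c₂)|f₂/g₂|δ, with f₂ and g₂ evaluated at the base point. Rescale by

$$a=\omega X,\qquad y=\sqrt{\omega/c_2}\;Y,\qquad r=r_0+(\ell\xi_0/c_1-\omega m)/c_3 .$$

The relation R(a,y) = (a′,y′) means $g_1=\ell f_1(a',v',r)$ and $a y g_2=A(r)^{-N}y'f_2(a',v',r)$. We solve these equations for X and Y′ in terms of (X′,Y,m). After a reflection if necessary,

$$X=m-Y^2+O(\delta),\qquad Y'=\theta XY(1+O(\delta)),\qquad \theta=\Big(\frac{A(r)}{A(r_0)}\Big)^N=1+O(N\delta). \tag{B.4}$$

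The errors are analytic in (X′,Y²,m) on any fixed bounded complex domain, so their derivatives obey the same bounds. Differentiating the first equation gives 0 < ∂X/∂X′ ≍ ℓ.

Let m ∈ [1.4,1.6]. Then R has a fixed point P with $X_P=1/\theta+O(\delta)$ and $Y_P=\sqrt{m-1}+o(1)$. At P,

$$\operatorname{tr}DR\asymp\ell^{-1},\qquad \det DR=\frac{3-2m+o(1)}{\partial X/\partial X'} .$$

So P is a saddle with multipliers $\Lambda_P>1$ and μ, and μ changes sign at some m = 3/2 + o(1).

In (B.4), both X and Y′ have derivative O(δ) with respect to X′. Near $Y_P$ we also have |∂Y′/∂Y| < 1/2. The forward graph transform is thus a contraction. It gives an unstable arc

$$U:\ Y=\tau(X),\qquad |X|\le3,$$

which is analytic in (X,m) and has slope O(δ).

In the variables (X, V = Y²), the backward graph transform is a contraction on the 2-Lipschitz graphs over 0 ≤ V ≤ 1. It gives a forward invariant curve

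$$S:\ X=\sigma(Y^2)=m-Y^2+O(\delta),\qquad |Y|\le1,$$

with σ Lipschitz in V and continuous in m. The map R preserves the two sides of S, because for fixed Y both X − σ(Y²) and X′ − σ(Y′²) increase with X′.

For m near 3/2, the map on S is Lipschitz-close to Y ↦ Y(3/2 − Y²). The latter attracts (0,1] to its superstable fixed point 1/√2 and repels from 0. Hence every point of S with Y > 0 converges to P.

Fix a large N. Shrink I to an interval, next to the zero of μ, on which $0<|\mu|\Lambda_P<1$. The ratio $\log|\mu|/\log\Lambda_P$ is not constant there, so it takes an irrational value. Sternberg's theorem with parameters [12,15] states that a smooth family of saddles is linearizable near such a value by a chart that is jointly C² in point and parameter. Shrink I so that this chart exists.

**Step 4. Sending U through the pole.** G maps the point X = 0 of U onto the axis. The image arc is *oblique* there, meaning that both components of its tangent are nonzero. Comparison with g₁(P) = ℓξ₀ + O(ℓδ) shows that the crossing is at

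$$\xi=\ell\xi_0-c_1\omega/\theta+O(\delta^2).$$

As m runs over [1.4,1.6], θ varies by ≍ Nδ, because A′ ≠ 0. Apply a power of L that magnifies the axis by ≍ 1/δ while keeping the crossing in the chart. The new crossing point c(r) is analytic and covers an interval of length ≍ Nδ. Meanwhile $x_r$ covers an interval of length O(δ).

Since B expands lengths and N is large, no identity $B^i(c(r))\equiv\pm x_r$ holds on this range of m. By analyticity none holds on a subinterval, and c is not constant on I.

Shrink I so that c′ ≠ 0 and $x_r$ avoids all the $e_k$. By Lemma 1, some $B^i\circ c$ maps a subinterval of I diffeomorphically onto ℝ. Only finitely many r in that subinterval satisfy $B^{j}(c(r))=\pm x_r$ for some j < i. So we can choose r\* and k with $B^i(c(r_*))=e_k$ such that the orbit of c(r\*) reaches 0 without meeting $\pm x_{r_*}$.

Along this orbit DT is diagonal and invertible, so obliqueness is preserved. For r near r\*, an iterate of a piece of U is therefore an analytic arc

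$$x=\epsilon(r)+y\,s(y,r),\qquad \epsilon(r_*)=0,\quad \epsilon'(r_*)\ne0,\quad s_*:=s(0,r_*)\ne0. \tag{B.5}$$

**Step 5. Folding U across S.** We construct a subinterval of I with ends r₁, r₂, a continuous family of subarcs $\pi_r(t)$, t₁ ≤ t ≤ t₂, of U∖{P}, an integer k, and a continuous function h(t,r) with the following properties.

(F1) h < 0 when t ∈ {t₁,t₂} or r = r₁, and h(·,r₂) is somewhere positive.

(F2) Near each zero of h, the point $T^k\pi_r(t)$ lies, after reflections, in {|X| < 3, 0 < Y ≤ 1}. There h has the sign of X − σ(Y²), up to one global sign.

*Case γ > 0.* Put w = y/x. For small w, the arc (B.5) has the form x = εφ(w,r), with φ analytic and nonzero. With $\hat\eta=x^2\eta$, which is analytic in (x,w), the map T sends (x,w) to

$$u=\frac{x}{x^2-\hat\eta},\qquad w'=w\,\frac{x^2-r\hat\eta}{x^2-\hat\eta}.$$

This is a local diffeomorphism at (0,0) preserving both coordinate axes. The image arc is thus $\tilde u=\epsilon\tilde\phi(\tilde w,r)$ with $\tilde\phi\neq0$. After n more steps it is

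$$\tilde u=\Lambda_\infty^n\,\epsilon(r)\,\tilde\phi(A_\infty^{-n}\tilde w,r).$$

As n → ∞ and r → r\*, these arcs approximate in C¹ any prescribed range of level curves of $\tilde u$.

In the coordinates (X,Y), those level curves are X + νY² = const + o(1) as N → ∞. By (B.3), ν ≠ 1. We thus obtain arcs X = Ξ(Y,r), |Y| ≤ 1, for which

$$h:=\operatorname{sign}(\nu-1)\,\big(\Xi-\sigma(Y^2)\big)=\beta(r)-|\nu-1|Y^2+o(1),$$

where β runs from −|ν−1|/2 to |ν−1|/2. With t = Y, this gives (F1).

It remains to keep the zeros off the axis. The arcs are still oblique at Y = 0, whereas σ(Y²) − σ(0) = O(Y²). Hence $h(0,r)<\max_Yh(Y,r)$. By compactness the gap is at least some small 2β₀ > 0. Pass to a subinterval on which $\max_Yh$ goes from −β₀ to β₀ without exceeding β₀. There h(0,r) < 0, which gives (F2).

*Case γ = 0.* Put y = εt in (B.5). As r → r\*, the image under T is $-\epsilon^{-1}(Z(t)+o(1))$, uniformly for bounded t, where

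$$Z(t)=H\hat z/(\hat z^TH\hat z),\qquad \hat z=(1+s_*t,\ t).$$

The rational function ‖Z(t)‖² tends to zero at infinity, so it has a maximum at some t₀. As a function of $\hat z$, its gradient at a point of either axis is nonzero and parallel to that axis. Since s\* ≠ 0, the maximum is attained off both axes. Choose [t₁,t₂] around t₀ so that the axes are avoided and the values at the ends are strictly smaller. After reflections, both coordinates of the image point are positive and ≍ 1/|ε|.

Follow the orbit $z_j$ of this point. While x > √r = $x_r$, both coordinates stay positive and x decreases. Also $y/x^r$ does not increase, since $1-r\eta\le(1-\eta)^r$. Moreover,

$$\|Tz\|^2=\|z\|^2-2+O(\|z\|^{-2}).$$

So the orbit reaches the vicinity of S after (‖Z(t)‖² + o(1))/(2ε²) steps, with $y=O(|\epsilon|^{r-1})$. Its steps there have length close to 1/√r.

Let $d_j$ be the signed displacement in x of $z_j$ from S, once $z_j$ is in this region. Let j be the first index with $d_{j+1}\le0$. The passage time

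$$\vartheta(t,r)=j+\frac{d_j}{d_j-d_{j+1}}$$

is continuous, and $2\epsilon^2\vartheta\to\|Z(t)\|^2$ uniformly. If ϑ equals an integer n, then $z_n\in S$. Its y-coordinate is positive, because all earlier points have x > √r.

Take $n=\lfloor\|Z(t_0)\|^2/(2\epsilon_0^2)\rfloor$ and h = ϑ − n. Choose r₁, r₂ with ε(r₁) = (1+β)ε₀ and ε(r₂) = (1−β)ε₀. Taking β and then ε₀ small gives (F1) and (F2).

**Step 6. An attracting cycle.** Now let (ξ,ζ) denote the C² chart at P, in which $R=\operatorname{diag}(\Lambda_P,\mu)$. Pull the arcs $\pi_r$ back into the ξ-axis and use ξ ≠ 0 in place of t.

The zero set of h is compact. By (F2) and Step 3, it has a compact neighborhood O on which a further iterate Γ = (Γ₁,Γ₂), composed with reflections, returns to the chart. The function g(ξ,r) = Γ₁(ξ,0,r) has the sign of h there, up to one global sign. By (F1), we may choose O to avoid t = t₁, t = t₂ and r = r₁.

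We look for fixed points of $R^n\Gamma$. The equation $\zeta=\mu^n\Gamma_2(\xi,\zeta,r)$ has a solution $\zeta_n$ with $\zeta_n,\partial_\xi\zeta_n=O(|\mu|^n)$. The remaining equation is $F_n=\xi$, where

$$F_n=\Lambda_P^n\,\Gamma_1(\xi,\zeta_n,r)=\Lambda_P^n\,g+O(|\mu\Lambda_P|^n). \tag{B.6}$$

This estimate also holds for the ξ-derivative. For large n there are no solutions on the relative boundary of O.

The arcs and the local stable manifold are analytic. By (F1), h(·,r₂) therefore has finitely many zeros, each of finite order, and it changes sign in both directions. Near one of these zeros,

$$g=-(\xi-\xi_*)^{j}g_0(\xi),$$

with j odd and g₀ positive and C¹. By (B.6), there is a solution $\xi_n\to\xi_*$ with $\Lambda_P^ng(\xi_n)\to\xi_*\ne0$. At this solution,

$$\partial_\xi F_n=\Lambda_P^ng(\xi_n)\Big(\frac{j}{\xi_n-\xi_*}+O(1)\Big)+o(1)\to-\infty .$$

Fix a large n. The set of solutions in O with $\partial_\xi F_n\le0$ is compact. It is nonempty over r₂ and empty over r₁. At a point of this set whose parameter is nearest to r₁ we must have $\partial_\xi F_n=0$. Otherwise the implicit function theorem would continue the solution further.

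At that fixed point, the trace and determinant of $D(R^n\Gamma)$ are both $O(|\mu\Lambda_P|^n)$. It therefore gives an attracting cycle. As n → ∞, its least period tends to infinity and it passes arbitrarily close to P.

**Step 7. The other eigenvalues.** For large N the orbit of P passes close to every point of the orbit of q. By Step 1, the cycle therefore contains, for each i ≥ 3, a point at which 1/η ∈ I_i. Let r_i be this value of 1/η.

Along the invariant plane, DT is block diagonal, with entry 1 − r_iη in the i-th direction. All the additional multipliers of the cycle are thus zero. This proves density, and Baire's theorem gives the last assertion. □

We record one consequence for Appendix C. The planar cycle passes through the chart of Step 1 at a point off the axis. Applying L⁻¹ repeatedly shows that its basin accumulates at (q,0) from off the axis. This property persists for nearby r.

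## Appendix C

### Proof of Theorem 3

Normalize H = diag(1,r) with r > 1. Apply Appendix B with γ = 0. For an open dense set of r, there is a periodic point q of B(x) = x − 1/x with A > 1, and the basin of an attracting cycle accumulates at (q,0) from off the axis.

Discard the countably many r for which √r is eventually periodic or a preimage of 0. Identify x with −x. By moving along its cycle, take q ∈ (0,1). Probabilities below refer to Lebesgue measure on (0,1).

**Step 1. A walk with mean zero.** Let F be the first return map of |B| to (0,1). Its branches are indexed by symbols b ≥ 0, defined by $|Bx|\in(e_b,e_{b+1})$, where $e_b\asymp\sqrt b$.

Each branch is onto and |F′| ≥ 2. Distortion is bounded, as in Appendix A. Since B preserves Lebesgue measure [10], so does F. The successive symbols of such a map form an exponentially ψ-mixing sequence [16]. For a word w, write [w] for its cylinder and $\chi_w$ for the inverse branch onto [w].

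Let φ be the sum of log|a| = log|1 − r/x²| over one return, and put $S_n=\sum_{j<n}\phi\circ F^j$. Unfolding the returns gives

$$\int_0^1\phi\,dx=\int_0^\infty\log|1-r/x^2|\,dx=0. \tag{C.1}$$

The last integral vanishes because $(x-\sqrt r)\log|x-\sqrt r|+(x+\sqrt r)\log(x+\sqrt r)-2x\log x$ is an antiderivative.

Let $\sqrt r\in(e_{b_*},e_{b_*+1})$, and let x\* be the first iterate of √r in (0,1). Then

$$\phi=\phi_0+\mathbf 1_{\{b\ge b_*\}}\log|Fx-x_*|. \tag{C.2}$$

Here |φ₀| ≤ C log(2+b), and the functions $\phi_0\circ\chi_b$ are uniformly Lipschitz. Indeed, for large j, the term from $(e_j,e_{j+1})$ is O(1/j) and has derivative O(j⁻²) with respect to Fx.

Put ρ(x) = min{1/(2+b), |Fx − x\*|}. Then $P(\rho<t)\le C\sqrt t$.

By (C.2), φ is approximated in L², exponentially fast in n, by functions of the first n symbols. For such functions of an exponentially mixing sequence, the covariances decay exponentially and $S_n/\sqrt n$ converges in law to N(0,σ²) [17]. If σ = 0, then $S_n$ is bounded in L², and so φ = g∘F − g for some g ∈ L².

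We rule this out. For a large fixed j₀, consider the words of length n with two properties:

- every suffix of length j ≥ j₀ has its cylinder at distance at least $2^{-j/2}$ from x\*;
- the last j₀ symbols lie in a fixed large finite set.

These words have total probability at least 1/2. No preimage of q equals x\*. So by (C.2), the functions $S_n\circ\chi_w$ for these words have uniformly bounded oscillation on a fixed neighborhood of q.

By martingale convergence and bounded distortion, we can choose such words with $g\circ\chi_w$ arbitrarily close to a constant in L¹. Since $g=g\circ\chi_w+S_n\circ\chi_w$, the function g is essentially bounded near q. But orbits that follow q for many periods have arbitrarily large sums, because A > 1. This contradiction shows that σ > 0.

We next show that

$$P\Big(\max_{n\le k^3}S_n<k\Big)\le \frac{C}{\sqrt{\log k}}. \tag{C.3}$$

Let M = ⌈log k⌉, and use consecutive blocks of lengths $n_i=k^2M^i$ for $1\le i\le\lceil\sqrt M\rceil$. Their total length is at most k³ for large k.

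The sum over a block differs from its conditional mean, given the symbols of that block, by O(1) in L². By the central limit theorem and bounded distortion, this conditional mean exceeds $\sigma\sqrt{n_i}$ with probability at least c, whatever the earlier blocks are.

By Chebyshev's inequality, the earlier blocks and the approximation error together exceed $\sigma\sqrt{n_i}/2$ in modulus with probability at most C/M. So the probability in (C.3) is at most $(1-c)^{\sqrt M}+C/\sqrt M$, as required.

**Step 2. Regular climbs.** We claim that there is a neighborhood Ω of q with the following property. For every large K there is a prefix-free family of words, of lengths at most CK⁶ and of total probability at least 1/2, such that every backward orbit x₀ ∈ Ω, x₁, …, x_n along one of these words satisfies

$$\rho(x_j)\ge cj^{-30},\qquad \Sigma_j:=\sum_{i=1}^j\phi(x_i)\ge cj^{1/6}-C,\qquad |\Sigma_n-K|\le C. \tag{C.4}$$

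The constants do not depend on K.

Let $\bar S_n(x)$ be the supremum of $S_n$ over the n-cylinder of x. One step increases $\bar S_n$ by at most C log(2+b). Fix a large k₀, set $k_{j+1}=k_j^2$, and let ν be the first index with $k_\nu\ge K$. Let $\tau_j$ be the first n with $\bar S_n\ge K-k_j$, so that $\tau_\nu=0$.

These are stopping times for the symbols. Hence, on the event $\tau_j<\infty$, the point $x'=F^{\tau_j}x$ has bounded density. For 1 ≤ j ≤ ν we require

$$\max_{n\le8k_j^3}S_n(x')\ge2k_j,\qquad \rho(F^nx')\ge k_j^{-10}\quad\text{for }n\le k_j^4. \tag{C.5}$$

By (C.3), the probability that some requirement fails is at most $\sum_jC/\sqrt{\log k_j}$. This is below 1/2 for large k₀.

Suppose none fails, and call $[\tau_j,\tau_{j-1})$ stage j. We show by downward induction that stage j lasts at most $8k_j^3$ steps.

For i < ν, a completed stage i lasts at least $k_i/(C\log k_i)\ge k_{i+1}^{1/3}$ steps. This follows from the bound on the increments of $\bar S_n$, applied also to the overshoot at $\tau_i$.

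By (C.2), the term of age $t=\tau_j-n$ contributes at most

$$C2^{-t}+\log\big(1+2^{1-t}/\rho(F^nx)\big) \tag{C.6}$$

to $\bar S_{\tau_j}-S_{\tau_j}$. In stage j+1 we have $\rho\ge k_j^{-20}$. In all earlier stages we have $\rho\ge t^{-30}$, by the lower bound on stage lengths. Summing (C.6) gives

$$\bar S_{\tau_j}-S_{\tau_j}\le C\log^2k_j .$$

The first requirement in (C.5) now carries $S_n$ above K within $8k_j^3$ steps. This completes the induction.

Put N = τ₀, so that N ≤ CK⁶. For n in stage i we have $N-n\le16k_i^3$ and $S_n<K-\sqrt{k_i}$. With constants now depending on k₀, it follows that

$$S_n\le K-c(N-n)^{1/6},\qquad \rho(F^nx)\ge c(N-n)^{-30},\qquad |S_N-K|\le C .$$

Take the words formed by the first $N+k_1^3$ symbols of such points x. They are prefix-free, and their cylinders cover a set of probability at least 1/2. Because of the $k_1^3$ extra symbols, (C.2) shows that the displayed estimates hold on the whole cylinder, with changed constants.

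By (C.5), the extra symbols range over a finite set. Choose Ω so small that its preimages along all the corresponding suffixes stay away from x\*. Reversing time gives (C.4).

**Step 3. Transfer to the true map.** Now let T have γ = α/2, and let K = O(log(1/α)). Choose a closed disc 𝒰 above Ω, off the axis, inside the basin for γ = 0, and on which |y| ≤ y₀. Here y₀ may be fixed as small as we wish. For small γ, 𝒰 lies in the basin of the continued cycle.

Use the coordinates (x,λ) with λ = log|y|. We compare T with the model map

$$(x,\lambda)\mapsto\big(|Bx|,\ \lambda+\log|1-r/x^2|\big).$$

A return with a given value of ρ takes at most 1/ρ steps. During it, x, 1/x and |a| are at least cρ, and |y| changes by a factor of at most $\rho^{-C}$.

By (B.1), the inverse branch of T over this return differs from that of the model by $O(\rho^{-C}(\gamma+y^2))$, provided this quantity is small. The estimate holds for both coordinates and for the logarithm of the Jacobian determinant. The model branch contracts x by a factor of at least 2. Its λ-increment and logarithmic Jacobian are $\rho^{-C}$-Lipschitz in x.

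Pull back a point of 𝒰 along a word from Step 2. While the discrepancy in λ is at most 1, (C.4) shows that the discrepancy $d_j$ in x satisfies

$$d_j\le\tfrac12d_{j-1}+Cj^C\big(\gamma+y_0^2e^{-cj^{1/6}}\big).$$

Summing, the total discrepancy in λ and in the logarithmic Jacobian is at most $C(y_0^2+\gamma K^C)$. This is small when y₀ and then α are small, which closes the induction.

The pullback of 𝒰 along w therefore has (x,λ)-area at least c|[w]|. Different words give disjoint sets, since the word can be read from the sign changes of x along the true orbit.

We obtain a subset of the basin of (x,λ)-area at least c in {0 < x < 2, |λ+K| ≤ C}. Its points change the sign of x at their first step, and their orbits remain in $\|z\|\le CK^C$.

**Step 4. Back to a fixed distance.** Remove from this set the points whose x-coordinate is close to one of the finitely many iterates of √r up to x\*. This costs an arbitrarily small area. Pull the remainder back along the branch near ψ₊.

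After a fixed number of steps, x exceeds a large constant, the area is still at least c, and |λ+K| ≤ C. Continue the pullback, writing $(x_j,y_j)$ for the points and $w_j=|y_j|/x_j$.

Let $R=\alpha^{-1/2}$. As long as $x_j\le R$ and $w_j\le1$, we have $\eta\asymp x_j^{-2}$ and $x_j^2\asymp j+1$. Each step changes λ − r log x by O(η²), and these changes are summable. Thus

$$w_j\asymp e^{-K}x_j^{\,r-1}.$$

Choose K = (r−1) log R + C₁ with C₁ large. Then $w_j\le1$ throughout, and $w_j\asymp1$ when j ≍ R².

The Jacobian determinant of T in the coordinates (x,λ) is

$$1-\eta-x\,\partial_x\eta-r\,\frac{1-\eta}{1-r\eta}\,y\,\partial_y\eta=\frac1{1-\eta}+O(\gamma+\eta^2+\eta w^2).$$

The error terms have bounded sum over j ≤ CR². The factors 1/(1−η) telescope, so the product of the determinants is ≍ $x_j$. For j ≍ R², the j-th pullback therefore has Euclidean area at least $c|y_j|/x_j\asymp1$.

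Take βR² ≤ j ≤ 2βR², with β so small that all the orbits involved correspond to points of 𝒪. These pullbacks are disjoint, because x first changes sign at different times. Their total area in the variable z is at least cR² = c/α.

Returning to the variable W multiplies areas by a fixed multiple of α. The trapped starts therefore have area bounded below independently of α. □
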